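\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{Optimal order of the constant for the interpolation of $N$ jets by a self-concordant function in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which finite collections of values, gradients and positive definite Hessians come from a self-concordant function. We show that if $N$ such jets in $\R^n$ pairwise satisfy two classical inequalities, then they are interpolated by a function which is self-concordant with constant $O(\min\{\sqrt N,n^{5/2}\})$. When the dimension is unrestricted, the order $\sqrt N$ is optimal. Moreover, there are $N=3n+4$ jets in $\R^n$, any $k$ of which come from a standard self-concordant function, while all of them together require a constant $\Omega(\sqrt{N/k})$. Hence no conditions on a bounded number of points describe the class in all dimensions, even up to a constant factor.
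\end{abstract}

\section{Introduction}

The subject of this paper is the interpolation of finitely many values, gradients and Hessians by a self-concordant function. The question arises in the worst-case analysis of Newton's method, which sees the objective only through such data. The function class goes back to Nesterov and Nemirovskii \cite{NN}. We shall need it with a variable constant.

\begin{definition}
Let $M>0$. A convex $C^3$ function $F$ on an open convex set $D\subset\R^n$ is \emph{$M$-self-concordant} if
\[
|F'''(x)[h,h,h]|\le 2M\,(F''(x)[h,h])^{3/2},\qquad x\in D,\ h\in\R^n .
\]
It is \emph{strongly} $M$-self-concordant if it also tends to $+\infty$ at every boundary point of $D$, which is automatic for $D=\R^n$. The case $M=1$ is called \emph{standard}.
\end{definition}

A single Newton step has been analysed by optimal control along the segment between the two iterates. Hildebrand \cite{H} did this with the Newton decrement as criterion, and Ivanova and Hildebrand \cite{IH} with the decrease of the function value. The latter authors contrast their approach with performance estimation \cite{DT,dKGT}, where inequalities are imposed on the data at finitely many points. For several steps both approaches meet the same question: if the data are consistent for each pair of points, is there one function which produces all of them?

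For values and gradients of smooth convex functions the answer is positive, and this makes the performance estimation of first-order methods exact \cite{THG}. Rubbens, Bousselmi, Hendrickx and Glineur \cite{RBHG} found interpolation conditions for the first two derivatives of a self-concordant function of one variable. They state as an open question the existence of second-order interpolation conditions in several variables. The extension theorem of Whitney \cite{W}, its quantitative forms \cite{Chang,Wells} and its convex first-order versions \cite{AM} do not answer our question. They refer to one fixed norm, whereas here every point carries its own norm, and these norms may differ by arbitrarily large factors.

Here we determine the loss incurred by pairwise conditions in unrestricted dimension, up to an absolute factor. Suppose that the data at $N$ points of $\R^n$ have positive definite Hessians and satisfy the two-point inequalities \eqref{A}, \eqref{B} below, which hold for all standard strongly self-concordant functions. Then the data have an $M$-self-concordant interpolant on $\R^n$ with
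\[
M\le C\min\{\sqrt N,\ n^{5/2}\},
\]
where $C$ is an absolute constant (Theorem \ref{upper}). In fixed dimension this is a Whitney theorem for self-concordant functions, uniform in the number of points. For every $n\ge2$ we exhibit such data with $N=3n+4$ which require $M>\sqrt{n/20}$ (Theorem \ref{lower}). Together, the two results show that even the exact conditions on all $k$-tuples of points can lose a factor of order $\sqrt{N/k}$ (Corollary \ref{kpoint}).

Section \ref{S2} introduces the two inequalities and formulates the problem. In Section \ref{S3} we construct the interpolant, and in Section \ref{S4} we prove the lower bound.

\section{Problem statement}\label{S2}

Note that $F$ is $M$-self-concordant if and only if $M^2F$ is standard. Put
\[
\omega(r)=r-\log(1+r),\qquad \omega_*(r)=-r-\log(1-r).
\]
We recall some facts from \cite[Section 5.1]{Nes}. If $\varphi$ is standard self-concordant on an interval containing $0$ and $\beta=\sqrt{\varphi''(0)}$, then on this interval
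\begin{gather}
\frac{\beta^2}{(1+\beta|u|)^2}\le\varphi''(u)\le\frac{\beta^2}{(1-\beta|u|)^2},\label{hess}\\
\omega(\beta|u|)\le\varphi(u)-\varphi(0)-\varphi'(0)u\le\omega_*(\beta|u|),\label{val}
\end{gather}
where the upper bounds require $\beta|u|<1$. The upper bound in \eqref{val} is the one shown in \cite{IH} to give the exact worst-case decrease in a damped Newton step. If $F$ is standard and strongly self-concordant, then $x+h\in D$ whenever $F''(x)[h,h]<1$.

A \emph{jet} is a tuple $(x_i,f_i,g_i,H_i)$ with $x_i,g_i\in\R^n$, $f_i\in\R$ and $H_i\succ0$. A function $F$ \emph{interpolates} it if $F(x_i)=f_i$, $F'(x_i)=g_i$ and $F''(x_i)=H_i$. We write $\|h\|_i=\langle H_ih,h\rangle^{1/2}$, denote the dual norm by $\|\cdot\|_i^*$, and set
\begin{gather*}
r_i(x)=\|x-x_i\|_i,\qquad \ell_i(x)=f_i+\langle g_i,x-x_i\rangle,\\
P_i=\ell_i+\tfrac12r_i^2,\qquad \Delta_{ij}=f_i-\ell_j(x_i).
\end{gather*}

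\begin{definition}
A family of jets is \emph{compatible} if for all $i,j$
\begin{align}
\ell_j(x)+\omega(r_j(x))&\le\ell_i(x)+\omega_*(r_i(x))\quad\text{whenever }r_i(x)<1,\label{A}\\
\log(1+r_i(x_j))&\le1+\Delta_{ij}.\label{B}
\end{align}
\end{definition}

A family is compatible as soon as each pair of its jets has a standard strongly self-concordant interpolant $F$. Indeed, by \eqref{val} the value $F(x)$ lies between the two sides of \eqref{A}. For $\varphi(u)=F(x_i+u(x_j-x_i))$ and $r=r_i(x_j)$, inequality \eqref{hess} gives
\[
\Delta_{ij}=\int_0^1u\varphi''(u)\,du\ge\log(1+r)-\frac r{1+r},
\]
which implies \eqref{B}.

We look for the best constant attainable for a given family, and then for the worst family. Thus we wish to estimate
\begin{equation}\label{problem}
\mathcal M(N)=\sup_{J}\ \inf\{M:\ J\text{ has an $M$-self-concordant interpolant}\},
\end{equation}
where $J$ runs over the compatible families of at most $N$ jets in any dimension.

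\section{Construction of an interpolant}\label{S3}

We now bound \eqref{problem} from above. Fix a compatible family of $N$ jets in $\R^n$. We build a function $W$ which interpolates the jets but is controlled only near the points $x_i$, and a function $G$ which is self-concordant everywhere but fits the jets only approximately. The interpolant will be a smoothed maximum of the two.

The letters $C,c$ denote positive absolute constants which may change from line to line. A subscript $K$ or $\sigma$ allows dependence on that parameter.

\subsection{Consequences of compatibility}

Putting $x=x_i$ in \eqref{A} gives $\Delta_{ij}\ge0$. Since $\omega_*(1/2)<1/5$, on the ball $r_i\le1/2$ we have
\[
\langle g_j-g_i,x-x_i\rangle+\omega(r_j(x))\le\Delta_{ij}+\tfrac15 .
\]
The ball is symmetric, so the linear term is at most $\Delta_{ij}+1/5$ in absolute value. Using $\omega(r)\ge r/2-1/5$, we obtain
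\begin{equation}\label{far}
\begin{gathered}
\|g_j-g_i\|_i^*\le2\Delta_{ij}+1,\qquad r_j(x)\le4\Delta_{ij}+2\ \text{ if }r_i(x)\le\tfrac12,\\
\|h\|_j\le(8\Delta_{ij}+4)\|h\|_i .
\end{gathered}
\end{equation}
By \eqref{far} and \eqref{B},
$\Delta_{ij}+\Delta_{ji}=\langle g_i-g_j,x_i-x_j\rangle\le(2\Delta_{ij}+1)e^{1+\Delta_{ij}}$. Hence
\begin{equation}\label{reverse}
\log(1+\Delta_{ji})\le C(1+\Delta_{ij}).
\end{equation}
The identity $\Delta_{ij}=\Delta_{ik}+\Delta_{kj}+\langle g_k-g_j,x_i-x_k\rangle$ and \eqref{far} give
\[
1+\Delta_{ij}\le C(1+\Delta_{ik})(1+\Delta_{kj}).
\]
We apply this also with $i$ and $k$ exchanged and use \eqref{reverse}. This yields
\begin{equation}\label{three}
|\log(1+\Delta_{ij})-\log(1+\Delta_{kj})|\le C(1+\Delta_{ik}).
\end{equation}

Next, $\omega(r)\ge r^2/2-r^3/3$ for all $r\ge0$, and $\omega_*(r)\le r^2/2+2r^3/3$ for $r\le1/2$. So \eqref{A} implies
\begin{equation}\label{cubic}
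P_j(x)\le P_i(x)+\tfrac13r_j(x)^3+\tfrac23r_i(x)^3\quad\text{if }r_i(x)\le\tfrac12 .
\end{equation}
Suppose that $r_i(x),r_j(x)\le r\le1/64$, and let $\|h\|=\max\{\|h\|_i,\|h\|_j\}$. By \eqref{cubic} in both directions, the quadratic function $P_j-P_i$ is at most $8r^3$ in absolute value at $x+h$ for $\|h\|\le r$. Its first and second derivatives at $x$ along any $h$ are therefore bounded by $8r^2\|h\|$ and $32r\|h\|^2\le\|h\|^2/2$. Consequently
\begin{equation}\label{near}
\begin{gathered}
2^{-1/2}\|h\|_i\le\|h\|_j\le2^{1/2}\|h\|_i,\\
|(P_j-P_i)^{(k)}(x)[h,\dots,h]|\le Cr^{3-k}\|h\|_i^k,\qquad k=0,1,2 .
\end{gathered}
\end{equation}
In particular, jets at the same point coincide, and we may assume that the points $x_i$ are distinct.

\subsection{Interpolation near the points}\label{local}

Let $d(x)=\min_jr_j(x)$ and $K\ge4$. We shall find $\rho_K>0$, depending only on $K$, and an integer $p\le C\min\{\log 2N,n\}$ with the following property. For every sufficiently small $\delta_0>0$ there is a $C^3$ interpolant $W$ such that, whenever $d(x)=r_i(x)\le\rho_K$,
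\begin{gather}
W(x)\le P_i(x)-(K-1)d(x)^3+(K+1)\delta_0^3,\label{W0}\\
|(W-\ell_i)'|\le C_K,\qquad \tfrac12\le W''\le C_Kp,\qquad|W'''|\le C_Kp^2.\label{W1}
\end{gather}
Here and below, primes without arguments on functions of $x$ denote derivatives at $x$ along a vector $h$ with $\|h\|_i=1$.

Take $\delta_0\le\rho_K$ so small that the ellipsoids $\{r_j<\delta_0\}$ are disjoint. For each $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$ with $\delta\le1$, choose a maximal index set $I_\delta$ such that the ellipsoids $\{r_j<\delta\}$, $j\in I_\delta$, are disjoint. For a pair $\alpha=(\delta,j)$ with $j\in I_\delta$ put
\[
e_\alpha=\delta^3+r_j^4/\delta,\qquad B_\alpha=P_j-Ke_\alpha .
\]
For an integer $p\ge4$, define $V(x)$ as the unique solution of
\begin{equation}\label{implicit}
\sum_\alpha\max\{u_\alpha,0\}^p=1,\qquad u_\alpha=\frac{B_\alpha(x)-V(x)}{\delta^3}.
\end{equation}
This way of smoothing a maximum is familiar from the construction of smooth norms. By the implicit function theorem $V\in C^3(\R^n)$. We set $W=V+(K+1)\delta_0^3$.

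\emph{Values.} Let $d(x)=r_i(x)\le\rho_K$ and $\bar d=\max\{d(x),\delta_0\}$. We take $\rho_K$ small enough for \eqref{near} to apply at all the radii $C\bar d$ which occur below. Since $e_\alpha\ge\max\{\delta,r_j\}^3\ge\bar d^3$ at $x$, inequality \eqref{cubic} gives
\begin{equation}\label{Bup}
B_\alpha(x)\le P_i(x)-(K-1)e_\alpha(x).
\end{equation}
As $V<\max_\alpha B_\alpha$, this proves \eqref{W0}.

At $x=x_i$ every $\alpha\ne(\delta_0,i)$ has $e_\alpha\ge2\delta_0^3$. By \eqref{Bup} and $K\ge4$, it satisfies $B_\alpha<B_{(\delta_0,i)}-\delta_0^3$ near $x_i$. There we get $V=B_{(\delta_0,i)}-\delta_0^3$, that is, $W=P_i-Kr_i^4/\delta_0$. Thus $W$ interpolates the jets.

\emph{Active terms.} Choose a scale $\delta\in[\bar d,2\bar d)$. By maximality of $I_\delta$ there is $j\in I_\delta$ such that $\{r_j<\delta\}$ meets $\{r_i<\delta\}$. Then $r_j(x)\le4\delta$ by \eqref{near}. A second application of \eqref{near} gives
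\[
V(x)\ge B_{(\delta,j)}(x)-\delta^3\ge P_i(x)-CK\bar d^3 .
\]
Call $\alpha$ \emph{active} if $u_\alpha>0$ at $x$. Comparing with \eqref{Bup}, we see that an active pair $\alpha=(\delta,j)$ has $e_\alpha(x)\le C\bar d^3$. Since $r_j(x)\ge d(x)$ and $\delta\ge\delta_0$, it follows that
\[
c\bar d\le\delta\le C\bar d,\qquad r_j(x)\le C\bar d .
\]
So only a bounded number of scales is active. At each of them the active ellipsoids are disjoint. In the norm $\|\cdot\|_i$ they contain balls of radius $c\bar d$ and lie within distance $C\bar d$ of $x$. By comparison of volumes there are at most $\nu=\min\{CN,C^n\}$ active pairs. This bound does not depend on $p$, and we now fix $p=4+\lceil\log\nu\rceil$.

\emph{Derivatives.} All sums below run over the active pairs. By \eqref{implicit} and H\"older's inequality,
\[
1\le\sum u_\alpha^{p-k}\le\nu^{k/p}\le e^3,\qquad k=1,2,3.
\]
Put $Z=\sum u_\alpha^{p-1}\delta^{-3}\ge c\bar d^{-3}$ and $\lambda_\alpha=u_\alpha^{p-1}\delta^{-3}/Z$, so that $\sum\lambda_\alpha=1$. Differentiating \eqref{implicit}, we get
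\begin{align*}
V'&=\sum\lambda_\alpha B_\alpha',\\
V''&=\sum\lambda_\alpha B_\alpha''+\frac{p-1}Z\sum u_\alpha^{p-2}(u_\alpha')^2,\\
V'''&=\sum\lambda_\alpha B_\alpha'''+\frac{p-1}Z\sum\left(3u_\alpha^{p-2}u_\alpha'u_\alpha''+(p-2)u_\alpha^{p-3}(u_\alpha')^3\right).
\end{align*}
By \eqref{near} we have $|(B_\alpha-P_i)^{(k)}|\le C_K\bar d^{3-k}$ for $k=1,2,3$. The first line then gives $|(V-P_i)'|\le C_K\bar d^2$, and hence $|u_\alpha'|\le C_K/\bar d$. The second gives
\[
-C_K\bar d\le V''-1\le C_Kp\bar d,
\]
and hence $|u_\alpha''|\le C_Kp/\bar d^2$. The third gives $|V'''|\le C_Kp^2$. For small $\rho_K$ this proves \eqref{W1}.

\subsection{Global approximation by a sum of barriers}\label{global}

Let $0<\sigma\le10^{-4}$. We shall construct a $C_\sigma\sqrt N$-self-concordant function $G$ on $\R^n$ such that, whenever $r_i(x)\le\sigma/2$,
\begin{gather}
|G(x)-P_i(x)|\le28\sigma^3,\label{G0}\\
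c_\sigma\le G''\le C_\sigma\sqrt N,\qquad|G'''|\le C_\sigma\sqrt N.\label{G1}
\end{gather}

\emph{Lower models.} We replace $\omega$ by the hyperbola $\kappa(r)=\sqrt{\sigma^2+\sigma r^2}-\sigma$, which satisfies
\begin{equation}\label{kappa}
\frac{r^2}2-\frac{r^4}{8\sigma}\le\kappa(r)\le(1-\sigma^2)\omega(r)+23\sigma^3 .
\end{equation}
The left inequality follows from $\sqrt{1+u}\ge1+u/2-u^2/8$. For $r\le4\sigma$ the right one follows from $\kappa\le r^2/2\le\omega+r^3/3$. For $r\ge4\sigma$ we have $(1+r)^2\le(1-\sigma^2)^2(1+r^2/\sigma)$, which means that $\kappa'(r)\le(1-\sigma^2)\omega'(r)$.

Let $a_1,\dots,a_N$ be shifts, to be chosen later, with
\begin{equation}\label{shift}
|a_i-a_j|\le\sigma^3(1+\Delta_{ij}).
\end{equation}
Define
\[
L_j=a_j+\ell_j+\kappa(r_j),\qquad\Omega=\{(x,t):\ t>L_j(x)\text{ for all }j\}.
\]
Suppose that $r_i(x)\le\sigma$, and replace $t$ by the variable $s$ given by
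\[
t=P_i(x)+a_i-\sigma^3+s .
\]
By \eqref{kappa}, $t>L_i(x)$ implies $s>0$. By \eqref{A} and \eqref{far} we have at $x$
\[
\ell_j+\omega(r_j)\le P_i+\sigma^3,\qquad\ell_j\le P_i+\sigma-\tfrac12\Delta_{ij}.
\]
We add these inequalities with the weights $1-\sigma^2$ and $\sigma^2$. Together with \eqref{kappa} and \eqref{shift} this gives
\begin{equation}\label{slack}
t-L_j(x)\ge s-27\sigma^3+\tfrac14\sigma^2\Delta_{ij}.
\end{equation}

\emph{The barrier.} On $\Omega$ put
\[
y_j=t-a_j-\ell_j(x)+\sigma,\qquad q_j=y_j^2-\sigma^2-\sigma r_j(x)^2,\qquad b_j=-\log q_j .
\]
Then $y_j>\sigma$ and $(t-L_j)^2\le q_j\le y_j^2$. For $r_i(x)\le\sigma$, estimates \eqref{far} and \eqref{shift} give
\begin{equation}\label{yup}
y_j\le s+C(1+\Delta_{ij}).
\end{equation}
The function $b_j$ is the usual barrier of the Lorentz cone composed with an affine map. It is therefore standard self-concordant and satisfies $(b_j')^2\le2b_j''$ along every direction \cite{NN}. With a small $\varepsilon>0$ depending only on $\sigma$, set $\tau=\varepsilon/N$ and
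\[
a_i=2\tau\sum_j\log(1+\Delta_{ij}),\qquad
\Phi(x,t)=t+\tau\sum_j\left(b_j+e^{11b_j}\right).
\]
The shifts compensate for the logarithmic tails of the barriers, and they satisfy \eqref{shift} by \eqref{three}. The exponential terms will keep the minimizer of $\Phi(x,\cdot)$ away from the boundary.

Let $E_j=1+11e^{11b_j}\ge1$. Along every direction we have
\begin{equation}\label{Phi}
\tau\sum_jE_jb_j''\le\Phi''\le C\tau\sum_jE_jb_j'',\qquad|\Phi'''|\le C\tau\sum_jE_j(b_j'')^{3/2}.
\end{equation}
Hence $\Phi$ is $C\tau^{-1/2}$-self-concordant. For each $x\in\R^n$, the function $\Phi(x,\cdot)$ has positive second derivative and tends to $+\infty$ at both ends of its domain. Its minimizer $t(x)$ is thus smooth, and we define
\[
G(x)=\Phi(x,t(x)).
\]
For $v=(h,t'(x)h)$, differentiation gives
\begin{equation}\label{partial}
\Phi''[v,(0,1)]=0,\quad G''[h,h]=\Phi''[v,v],\quad G'''[h,h,h]=\Phi'''[v,v,v].
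\end{equation}
So $G$ is self-concordant on $\R^n$ with constant $C\tau^{-1/2}=C_\sigma\sqrt N$.

\emph{Values.} Let $r_i(x)\le\sigma$. For $s=28\sigma^3$, inequality \eqref{slack} shows that $(x,t)\in\Omega$ and $q_j\ge\sigma^6(1+\Delta_{ij})^2$. For every admissible $s$, inequality \eqref{yup} gives $q_j\le C(1+s)^2(1+\Delta_{ij})^2$. By the choice of $a_i$ we get, for $\varepsilon\le1/4$,
\begin{equation}\label{twosided}
\begin{aligned}
\Phi(x,t)&\le P_i(x)+27\sigma^3+C_\sigma\varepsilon&&\text{for }s=28\sigma^3,\\
\Phi(x,t)&\ge P_i(x)-\sigma^3+s/2-C_\sigma\varepsilon&&\text{for all admissible }s,
\end{aligned}
\end{equation}
with $C_\sigma$ independent of $\varepsilon$. For small $\varepsilon$ this proves \eqref{G0} and shows that $s\le1$ at the minimizer.

\emph{Lower bound on the Hessian.} We now work at $(x,t(x))$. The equation $\Phi_t=0$ reads
\[
\sum_j\mu_j=1,\qquad\mu_j=2\tau E_jy_j/q_j .
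\]
Call $j$ \emph{far} if $\Delta_{ij}\ge1$, and \emph{near} otherwise. For far $j$, inequality \eqref{slack} gives $q_j\ge(\sigma^2\Delta_{ij}/8)^2$. With \eqref{yup} we obtain $\mu_j\le C_\sigma\tau$, where $C_\sigma$ is again independent of $\varepsilon$. We fix $\varepsilon$ so small that the near indices carry a total weight of at least $1/2$. For near $j$ we have $y_j\le C$, and $\|h\|_j\ge c\|h\|_i$ by \eqref{far} and \eqref{reverse}.

Along a direction $(h,k)$, with $\eta=k-\langle g_j,h\rangle$ and $w=\sigma\langle H_j(x-x_j),h\rangle$,
\[
b_j''=\frac{4(y_j\eta-w)^2}{q_j^2}+\frac{2(\sigma\|h\|_j^2-\eta^2)}{q_j}
\ge\frac{2\sigma\|h\|_j^2}{q_j}-\frac{4w^2}{q_j(2y_j^2-q_j)}
\ge\frac{2\sigma^3\|h\|_j^2}{q_jy_j^2}.
\]
In the first step we minimized over $\eta$. In the second we used $w^2\le\sigma^2r_j^2\|h\|_j^2$, $2y_j^2-q_j\ge2(\sigma^2+\sigma r_j^2)$ and $\sigma^2+\sigma r_j^2\le y_j^2$. The same formula gives $(b_j)_{tt}\ge2/q_j$. By \eqref{Phi} and \eqref{partial},
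\begin{equation}\label{lowerhess}
G''[h,h]\ge\sum_j\mu_j\frac{\sigma^3}{y_j^3}\|h\|_j^2\ge c_\sigma\|h\|_i^2,\qquad\Phi_{tt}\ge\sum_j\frac{\mu_j}{y_j}\ge c .
\end{equation}

\emph{Upper bounds on the derivatives.} Put $Q=N^{1/12}$. From $\mu_j\le1$ we get $22\tau\sigma q_j^{-12}\le1$, so $q_j\ge c_\sigma/Q$. Combined with the estimate for far indices, this gives $q_j\ge c_\sigma(1+\Delta_{ij})^2/Q$ for all $j$. Equip $\R^{n+1}$ with the Euclidean norm
\begin{equation}\label{norm}
\|(h,k)\|^2=\|h\|_i^2+(k-\langle g_i,h\rangle)^2 .
\end{equation}
Along unit vectors we have $|q_j'|,|q_j''|\le C(1+\Delta_{ij})^2$ by \eqref{far} and \eqref{yup}, and thus $b_j''\le C_\sigma Q^2$. Further, $\tau\sum_jE_j\le C_\sigma$, because $E_j\le12$ if $q_j\ge1$ and $\tau E_j\le\mu_j/(2\sigma)$ otherwise. So \eqref{Phi} gives $\Phi''\le C_\sigma Q^2$ and $|\Phi'''|\le C_\sigma Q^3$ along unit vectors.

Let $\|h\|_i=1$ and write the vector in \eqref{partial} as $v=v_0+(0,k)$, where $v_0=(h,\langle g_i,h\rangle)$. By \eqref{partial},
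\[
G''+k^2\Phi_{tt}=\Phi''[v_0,v_0]\le C_\sigma Q^2 .
\]
Hence $G''\le C_\sigma Q^2$, and $\|v\|\le C_\sigma Q$ by \eqref{lowerhess}. Finally $|G'''|\le C_\sigma Q^6=C_\sigma\sqrt N$, which completes the proof of \eqref{G1}.

\subsection{Global approximation by the universal barrier}\label{universal}

To remove the dependence on $N$, we construct a $C_\sigma\sqrt n$-self-concordant function $G$ on $\R^n$ which satisfies \eqref{G0} and, for $r_i(x)\le\sigma/4$,
\begin{equation}\label{G2}
c_\sigma/n\le G''\le C_\sigma n,\qquad|G'''|\le C_\sigma n^2.
\end{equation}

Take $\tau=\varepsilon/n$ and $a_i=-\frac\tau2\log\det H_i$. For small $\varepsilon$ these shifts satisfy \eqref{shift}, by \eqref{far} and \eqref{reverse}. Define $\Omega$, $s$ and $y_i$ as before. The set $\Omega$ lies in the pointed cone $\{y_i>\sqrt\sigma\,r_i\}$, so it contains no line. For such a domain, the logarithm of the volume of the polar set
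\[
\Omega^\circ(z)=\{\zeta:\ \langle\zeta,z'-z\rangle\le1\text{ for all }z'\in\Omega\}
\]
is a standard strongly self-concordant function of $z\in\Omega$ with positive definite Hessian. This is the universal barrier of \cite{NN}; the normalization is due to Lee and Yue \cite[Theorem 2]{LY}. Let $b$ be this function minus the logarithm of the volume of the unit ball of $\R^{n+1}$, and put $\Phi=t+\tau b$.

Let $r_i(x)\le\sigma/2$. We use the coordinates $(H_i^{1/2}(x-x_i),y_i)$. They are orthonormal for \eqref{norm}, and the change of coordinates has determinant $\sqrt{\det H_i}$. By \eqref{slack}, $\Omega$ contains a ball of radius $c_\sigma$ around the point $(x,t)$ with $s=28\sigma^3$. At this point
\[
b\le\tfrac12\log\det H_i+C_\sigma n .
\]
For arbitrary admissible $s$, the inclusion of $\Omega$ in the cone shows that $\Omega^\circ(x,t)$ contains all covectors $(\zeta,-\beta)$ with $|\zeta|\le\sqrt\sigma\beta$ and $0\le\beta\le1/(1+s)$. This set contains a ball of radius $c_\sigma/(1+s)$, and so
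\[
b\ge\tfrac12\log\det H_i-C_\sigma n-(n+1)\log(1+s).
\]
Thus \eqref{twosided} holds again. The same cone gives $b\ge-(n+1)\log t-O(1)$ as $t\to\infty$, for any fixed $x$. Hence $G(x)=\min_t\Phi(x,t)$ is defined on $\R^n$ and satisfies \eqref{G0} for small $\varepsilon$. By \eqref{partial} it is self-concordant with constant $M_G=\tau^{-1/2}=C_\sigma\sqrt n$.

Let $r_i(x)\le\sigma/4$ and $\|h\|_i=\sigma/4$. By \eqref{G0},
\[
\sigma^2/32\le G(x+h)+G(x-h)-2G(x)\le1 .
\]
Applying \eqref{val} to $M_G^2G(x+uh)$ at $u=\pm1$, we find that $\beta=M_G\sqrt{G''[h,h]}$ lies between $c_\sigma$ and $CM_G^2$. This gives the bounds on $G''$ in \eqref{G2}. The bound on $G'''$ then follows from self-concordance.

\subsection{Gluing}

Fix $K=1+60\cdot8^3$ and $\sigma=\min\{10^{-4},\rho_K\}$. From now on all constants are absolute. Take $W$ from Section \ref{local} with $(K+1)\delta_0^3\le\sigma^3$. Take $G$ from Section \ref{global} or \ref{universal}, denote its self-concordance constant by $M_G$, and set
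\[
\tilde G=G-30\sigma^3,\qquad U=W-\tilde G .
\]
By \eqref{W0} and \eqref{G0}, we have $U(x_i)\ge2\sigma^3$, while $U\le-\sigma^3$ on the set $\sigma/8\le d\le\sigma/4$.

We use the standard regularized maximum. Fix a smooth convex function $\chi$ with $\chi(u)=0$ for $u\le-\sigma^3$ and $\chi(u)=u$ for $u\ge\sigma^3$, and define
\[
F=\begin{cases}\tilde G+\chi(U),&d<\sigma/4,\\ \tilde G,&d>\sigma/8.\end{cases}
\]
The two formulas agree on the overlap, so $F\in C^3(\R^n)$. Near each $x_i$ we have $F=W$, so $F$ interpolates the jets.

It remains to check self-concordance at a point with $d(x)=r_i(x)<\sigma/4$. With $\lambda=\chi'(U)\in[0,1]$ we have
\begin{align*}
F''&=(1-\lambda)G''+\lambda W''+\chi''(U)(U')^2,\\
F'''&=(1-\lambda)G'''+\lambda W'''+3\chi''(U)U'U''+\chi'''(U)(U')^3 .
\end{align*}
Write \eqref{G1} or \eqref{G2} as $\mu\le G''\le A_2$ and $|G'''|\le A_3$, with $\mu\le1/2$. The convex function $G-\ell_i$ is bounded in absolute value by $1$ on $\{r_i\le\sigma/2\}$, so $|(G-\ell_i)'|\le C$ at $x$. With \eqref{W1} we get $|U'|\le C$, and therefore
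\begin{gather*}
F''\ge\max\{\mu,\ \lambda/2,\ (1-\lambda)G''\},\\
|F'''|\le(1-\lambda)|G'''|+C\lambda p^2+C(A_2+p).
\end{gather*}
Divide the last line by $(F'')^{3/2}$. The first term contributes at most $CM_G$ if $\lambda\le1/2$, and at most $CA_3$ otherwise. Hence
\[
\frac{|F'''|}{(F'')^{3/2}}\le C\left(M_G+A_3+p^2\mu^{-1/2}+(A_2+p)\mu^{-3/2}\right).
\]
Since $p\le C\min\{\log2N,n\}$, the right-hand side is at most $C\sqrt N$ in the case \eqref{G1}, and at most $Cn^{5/2}$ in the case \eqref{G2}. We have proved the following result.

\begin{theorem}\label{upper}
There is an absolute constant $C_0$ such that every compatible family of $N$ jets in $\R^n$ is interpolated by an $M$-self-concordant function on $\R^n$ with $M=C_0\min\{\sqrt N,n^{5/2}\}$.
\end{theorem}

In terms of worst-case analysis this reads as follows. Suppose that a method, its initial conditions and a performance criterion are expressed through $N$ jets. Let $\mathcal W(M)$ be the supremum of the criterion over strongly $M$-self-concordant functions, and let $\mathcal W_{\rm rel}$ be its supremum over compatible families. Then
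\[
\mathcal W(1)\le\mathcal W_{\rm rel}\le\mathcal W\left(C_0\min\{\sqrt N,n^{5/2}\}\right).
\]

\section{Optimality of the order $\sqrt N$}\label{S4}

We now bound \eqref{problem} from below. The idea comes from the proof that a barrier for an $n$-dimensional simplex has parameter at least $n$ \cite[Proposition 2.3.6]{NN}. Our jets force every interpolant to behave like such a barrier near a vertex, although no pair of them detects this.

\subsection{The family of jets}

Let $n\ge2$ and $m=n+1$. We identify $\R^n$ with the hyperplane $\{\xi\in\R^m:\sum_k\xi_k=1\}$ and write $|\cdot|$ for the Euclidean norm. Let $v_k$ be the vertices of the simplex $\{\xi\ge0\}$, let $o$ be its barycentre, and let $w_k$ be the barycentre of the facet $\xi_k=0$. Put $z_k=2v_k-o$. For a large parameter $T$ set
\[
\Lambda=\log T,\qquad S=T\sqrt\Lambda .
\]
All asymptotic notation refers to $T\to\infty$ with $n$ fixed. We define $3n+4$ jets by the following table, where $k=1,\dots,m$:
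\[
\begin{array}{c|c|c}
x_i&\ell_i(\xi)&\|h\|_i^2\\ \hline
o&0&\Lambda|h|^2\\
w_k&2\Lambda-S\xi_k&\Lambda|h|^2+T^2h_k^2\\
v_k&4\Lambda+S(\xi_k-1)&T^2|h|^2\\
z_k&12S(\xi_k-3/2)&T^2|h|^2
\end{array}
\]
The prescribed values are $0$, $2\Lambda$, $4\Lambda$ and $12S(1/2-1/m)\ge2S$, respectively.

Let us check compatibility for $i\ne j$. Since $\omega(r)\le r$, condition \eqref{A} holds if
\[
\Delta_{ij}\ge R_{ij}:=\|g_j-g_i\|_i^*+r_j(x_i)+\max_{\|h\|_i=1}\|h\|_j .
\]
First let $(x_i,x_j)$ be one of the pairs $(w_k,o)$, $(v_l,o)$, or $(v_l,w_k)$ with $l\ne k$. Then $\Delta_{ij}\ge2\Lambda$ and $R_{ij}=O(\sqrt\Lambda)$. For the last pair we use that $v_l-w_k$ has zero $k$-th coordinate. For all other ordered pairs the table gives $\Delta_{ij}\ge S/m-4\Lambda$, whereas $R_{ij}=O(T+S/\sqrt\Lambda)=o(S)$. So \eqref{A} holds for large $T$.

In all cases $\Delta_{ij}\ge2\Lambda$ and $\log(1+r_i(x_j))\le\Lambda+O(1)$. Hence \eqref{B} holds as well.

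\subsection{Lower bound on the constant}

Put $M=\sqrt{n/20}$. Suppose that an $M$-self-concordant function $F$ has the prescribed values and gradients. Its domain contains the convex hull of the points $z_k$, which is $\{\xi:\xi_k\ge-1/m\text{ for all }k\}$. By convexity,
\begin{equation}\label{box}
0\le F\le4\Lambda\ \text{ on the simplex},\qquad F(\xi)\ge-S\xi_k\ \text{ on the whole domain}.
\end{equation}

Consider the points
\[
x(s)=v_m+s\sum_{l=1}^n(v_l-v_m),\qquad\Lambda/T\le s\le\Lambda^{-2}.
\]
For fixed $s$ and $l\le n$, the function
\[
\varphi_l(u)=M^2F\left(x(s)+us(v_l-v_m)\right),\qquad-2\le u\le R:=\Lambda^2/2,
\]
is well defined for large $T$ and standard self-concordant. For $0\le u\le R$ its argument lies in the simplex, so $0\le\varphi_l(u)\le4M^2\Lambda$. At $u=-2$ the $l$-th coordinate of the argument equals $-s$, so $\varphi_l(-2)\ge M^2\Lambda^{3/2}$ by \eqref{box}.

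If $\varphi_l''(0)\le1/16$, then \eqref{hess} gives $\varphi_l''\le1/4$ on $[-2,2]$, and hence
\[
\varphi_l(-2)+\varphi_l(2)-2\varphi_l(0)\le1 .
\]
For large $T$ this contradicts the preceding bounds. Thus $\varphi_l''(0)>1/16$, and \eqref{val} at $u=R$ yields
\[
\varphi_l'(0)\le\frac{4M^2\Lambda-\omega(R/4)}R=-\frac14+o(1),
\]
uniformly in $s$ and $F$. Summing over $l$, we obtain
\[
M^2s\,\frac d{ds}F(x(s))\le-\frac n4+o(1).
\]
We integrate with respect to $\log s$, which ranges over an interval of length $\Lambda-3\log\Lambda$. By \eqref{box},
\[
4M^2\Lambda\ge\left(\frac n4-o(1)\right)\Lambda .
\]
Since $4M^2=n/5$, this is false for large $T$. A function which is self-concordant with a smaller constant is also $M$-self-concordant, so we arrive at the following statement.

\begin{theorem}\label{lower}
For every $n\ge2$ there is a compatible family of $3n+4$ jets in $\R^n$ which has no $M$-self-concordant interpolant with $M\le\sqrt{n/20}$, on any open convex domain. This remains true if only the values and gradients have to be matched. Together with Theorem \ref{upper}, it gives
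\[
\sqrt{N/120}\le\mathcal M(N)\le C_0\sqrt N,\qquad N\ge10 .
\]
\end{theorem}

For the last assertion we take $n=\lfloor(N-4)/3\rfloor\ge N/6$.

One might hope to reduce the loss by sharper inequalities, or by inequalities involving more points. However, by Theorem \ref{upper} any $k$ jets of the above family have a $C_0\sqrt k$-self-concordant interpolant on $\R^n$. Multiplying all values, gradients and Hessians by $C_0^2k$ divides all self-concordance constants by $C_0\sqrt k$. This gives our last result.

\begin{corollary}\label{kpoint}
For all $n\ge2$ and $k\ge2$ there are $3n+4$ jets in $\R^n$ such that every subfamily of at most $k$ jets is interpolated by a standard self-concordant function on $\R^n$, while every $M$-self-concordant interpolant of the whole family has $M>C_0^{-1}\sqrt{n/(20k)}$.
\end{corollary}

Thus, for fixed $k$, no necessary conditions on $k$-tuples of jets are sufficient in all dimensions, even if the constant is enlarged by a fixed factor. In particular, the univariate conditions of \cite{RBHG} have no counterpart on a bounded number of points which is valid in every dimension. Likewise, admissible controls along all segments between the points, as used for one step in \cite{H,IH}, need not come from one function. In terms of the order in $N$, the elementary conditions \eqref{A}, \eqref{B} are as good as any conditions on a bounded number of points.

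Two questions remain open. For the dependence on the dimension we have shown only that the exponent lies between $1/2$ and $5/2$. Also, our lower bound concerns general families of jets, and we do not know whether the loss is smaller for families generated by Newton's method.

\end{document}
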